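# ENTROPY PRODUCTION AND THE COST OF INVARIANT DENSITY ESTIMATION FOR A NORMALLY REFLECTED DIFFUSION IN A CONVEX BODY.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a diffusion with additive isotropic noise and a $C^2$ drift, normally reflected in a convex body of $\mathbb R^d$. Let $S$ bound the entropy it produces during one mixing time. We show that its invariant density can be evaluated at typical points, to any fixed relative accuracy and up to normalization, with $e^{O(S)}$ times polynomially many steps of a symmetrized Euler scheme. The polynomial is in $d$, the mixing time and the bounds on the domain and the drift. Normalization has the same cost if the volume of the body is known and the drift is joined to zero by a known Lipschitz path of drifts obeying the same bounds. Conversely, for $S$ between an absolute constant and $d$, every randomized algorithm needs $e^{cS}$ evaluations of the drift on some problem of this kind, although approximate sampling takes polynomial time.

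## 1. Introduction and main results.

Let $L\ge2$, let $D\subset\mathbb R^d$ be compact and convex, with volume $|D|$, and let $b$ be a $C^2$ vector field on $D$. We assume that

$$B(0,1/L)\subset D\subset B(0,L),\tag{1.1}$$

$$|b|,\ \|\nabla b\|,\ \|\nabla^2b\|\le L\quad\text{on }D.\tag{1.2}$$

The diffusion with drift $b$ and normal reflection is the solution of

$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t+dK_t,\qquad X_t\in D,\tag{1.3}$$

where $K$ has finite variation and moves only when $X_t\in\partial D$, along an inward normal. Existence and uniqueness are due to Tanaka (1979). We write $\mathbb P_x$ for the law of $X$ and $P_t$ for its semigroup. Total variation distances take values in $[0,1]$. We suppose that a number $\tau\in[1,L]$ is known such that

$$\sup_{x,x'\in D}\|P_\tau(x,\cdot)-P_\tau(x',\cdot)\|_{TV}\le\tfrac12 .\tag{1.4}$$

There is then a unique invariant probability $\pi$. It has a density $p_{inv}$ by Lemma 2.3 below.

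Cattiaux, León and Prieur (2017) proposed to compute $p_{inv}(y)$ by simulation instead of solving the stationary boundary value problem. They applied a kernel estimator to the symmetrized Euler scheme of Bossy, Gobet and Talay (2004). Simulation is most needed when $d$ is large. However, a kernel estimator requires the trajectory to visit a small neighbourhood of $y$, whose mass is usually exponentially small in $d$. We ask when this cost can be avoided, by any method.

If $b=\nabla\Psi$, then $p_{inv}$ is proportional to $e^\Psi$ and only a constant is unknown. For concave $\Psi$ it can be computed in polynomial time, by the methods originating in Dyer, Frieze and Kannan (1991) and Applegate and Kannan (1991). For a general drift there is no such formula, and even a ratio $p_{inv}(y)/p_{inv}(y')$ is unknown.

The relevant quantities turn out to be the *heat* and the *entropy production rate*,

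$$Q_t=\int_0^tb(X_s)\circ dX_s,\qquad \sigma=\mathbb E_\pi Q_1,\tag{1.5}$$

where the integral is a Stratonovich integral. For smooth data, $\sigma$ is the squared distance in $L^2(\pi)$ from $b$ to the gradient fields; see (3.3).

For $S>0$, we call $(b,\tau)$ *$S$-admissible* if (1.1), (1.2) and (1.4) hold and $\sigma\tau\le S$. An *$S$-admissible path* to $b$ is a family $(b_\lambda,\tau_\lambda)_{0\le\lambda\le1}$ of $S$-admissible pairs with
$$b_0=0,\qquad b_1=b,\qquad \|b_\lambda-b_{\lambda'}\|_{C^1}\le L|\lambda-\lambda'|.$$

We measure the error of a randomized estimator $\hat p$ by its relative error at a typical point:

$$\operatorname{err}(\hat p)=\int_D\mathbb E\left[1\wedge\left|\frac{\hat p(y)}{p_{inv}(y)}-1\right|\right]\pi(dy).\tag{1.6}$$

Our algorithms know $d,L,S$ and the mixing bounds. They can evaluate the drifts and project on $D$.

**Theorem 1.7.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/2$ put*
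$$N=(dL/\varepsilon)^C\exp\big(CS\,\varepsilon^{-1}\log(1/\varepsilon)\big).$$

1) *There is a randomized algorithm which, for $S$-admissible $(b,\tau)$ and $y\in D$, uses at most $N$ steps of the symmetrized Euler scheme and returns $\hat r(y)$ with $\operatorname{err}(\hat r/Z_*)\le\varepsilon$. The constant $Z_*>0$ is deterministic and independent of $y$.*

2) *If an $S$-admissible path to $b$ is given, this can be achieved with $Z_*=|D|$.*

Here $b$ is not assumed close to any known gradient field. If $|D|$ is unknown, the algorithm of Dyer, Frieze and Kannan estimates it. The exponential dependence on $S$ is necessary, for both parts of the theorem.

**Theorem 1.8.** *There are absolute constants $c,C>0$ such that, whenever $C\le S\le d$, one can find a convex body $D\subset\mathbb R^d$ and a finite family of $S$-admissible paths, with $L=S^C$, having the following property. Consider any randomized algorithm which receives $Y\sim\pi$ and returns $\hat r(Y)$ after at most $e^{cS}$ adaptive queries. A query gives $b_\lambda$ and all its derivatives at one point $(\lambda,x)$. Then for some member of the family, and every $Z_*>0$,*
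$$\mathbb P\left(e^{-cS}\le\frac{\hat r(Y)}{Z_*\,p_{inv}(Y)}\le e^{cS}\right)<\frac34 .$$

Take $\varepsilon=1/10$ and let $L$ be a large fixed power of $d$. The two theorems show that **the worst-case cost over the $S$-admissible class is polynomial in $d$ if and only if $S=O(\log d)$**. For $\log d\le S\le d$ and large $d$, the logarithm of this cost is of exact order $S$. Approximate sampling from $\pi$ has polynomial cost for every $S$, by Proposition 2.5.

Theorem 1.7 rests on a substitute for the formula $p_{inv}\propto e^\Psi$.

**Theorem 1.9.** *Under (1.1), (1.2) and (1.4), the limit $\varphi(x)=\lim_{t\to\infty}(\mathbb E_0Q_t-\mathbb E_xQ_t)$ exists, and almost everywhere*
$$p_{inv}=\mathrm{const}\cdot e^{\varphi+\theta},\qquad\text{where }\ \theta\ge0\ \text{ and }\ \pi(\theta>a)\le\frac{2\sigma\tau}a\ \text{ for all }a>0 .$$

The approximation $p_{inv}\approx \mathrm{const}\cdot e^\varphi$ goes back to McLennan (1959). Komatsu and Nakagawa (2008) related it to the fluctuation symmetry, and Maes and Netočný (2010) proved it to first order around a fixed reversible system. Theorem 1.9 needs no small parameter, and its constant is independent of the dimension.

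To our knowledge, the cost of evaluating an invariant density had not been determined in terms of irreversibility. For reflected diffusions, Leimkuhler, Sharma and Tretyakov (2023) obtain first-order approximations of averages $\pi(f)$ of smooth functions. For finite Markov chains, the closest work is Bressan, Peserico and Pretto (2018). They estimate one stationary probability of a reversible chain at a cost of order $\tau\|\pi\|_2^{-1}$, up to logarithms. This is typically $\tau$ times the square root of the number of states. They show that it is essentially optimal under local access, and that general chains are harder. Their lower bound suggests that fast mixing alone does not give the normalization, which is why part 2) assumes a path, as annealing methods do. Tools taken from other work are credited where they are used.

Our setting is narrower than that of Cattiaux, León and Prieur (2017), who allow oblique reflection, variable diffusion matrices and smooth non-convex domains. Also, (1.6) is an average over $y$, whereas their bounds hold at every point.

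Section 2 studies the process and its discretization, with constants polynomial in $d$. Section 3 proves Theorem 1.9 and constructs a reversible chain whose invariant law is comparable to $\pi$. Theorems 1.7 and 1.8 are proved in Sections 4 and 5.

## 2. The reflected system and its discretization.

In Sections 2 to 4, $C$ denotes an absolute constant and $\Lambda$ a quantity of the form $(dL)^C$. Both may change from line to line. Let $m$ be the uniform probability on $D$.

Convexity is used through the inequality

$$\langle z-X_t,dK_t\rangle\ge0\qquad(z\in D).\tag{2.1}$$

Suppose that a reflected process starts from $x$ and has drift $b(X_t)+r_t$, with $r$ bounded and adapted. By Girsanov's theorem and Pinsker's inequality, its law on $[0,T]$ satisfies

$$\|\mathrm{Law}(X)-\mathbb P_x\|_{TV}\le\Big(\tfrac18\,\mathbb E\int_0^T|r_t|^2dt\Big)^{1/2}.\tag{2.2}$$

We also use a coupling of the kind introduced by Arnaudon, Thalmaier and Wang (2006). Let $X$ be a reflected process with adapted drift $\beta_t$. Let $X'$ be reflected, with the same noise and with drift
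$$\beta_t+\mathbf 1_{t<T}\,\frac{X_t-X'_t}{T-t}.$$
By (2.1), $|X_t-X'_t|\le(1-t/T)_+|X_0-X_0'|$. The added drift is therefore at most $|X_0-X'_0|/T$. We say that $X'$ is *steered onto $X$ in time $T$*.

**Lemma 2.3.**

1) *If $X$ is reflected with an adapted drift bounded by $L$, the total variation of $K$ satisfies $\||K|_t\|_{L^2}\le\Lambda(1+t)$. For any $C^2$ field $f$, $\|\int_0^tf(X)\circ dX\|_{L^2}\le\Lambda(1+t)\|f\|_{C^1}$.*

2) *The measures $\pi$ and $m$ are equivalent, and $P_t(x,\cdot)\ll m$ for $t\ge1$. If $\rho=d\pi/dm$ and $\ell=\log\rho$, then $P_1|\ell|$ is bounded.*

3) *If a drift, possibly time dependent, satisfies $\langle b(x)-b(x'),x-x'\rangle\le0$, the laws at time $T$ from $x$ and $x'$ are within $|x-x'|/\sqrt{8T}$ in total variation.*

*Proof.* 1) By (1.1) and (2.1), $\langle X_t,dK_t\rangle\le-d|K|_t/L$. Itô's formula for $|X_t|^2$ gives
$$\frac2L|K|_t\le L^2+(2L^2+2d)t+2\sqrt2\int_0^tX_s\cdot dW_s .$$
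This proves the first bound. The second follows from $\int f\circ dX=\int f\cdot dX+\int\operatorname{div}f\,ds$.

2) Let $b_1,b_2\in\{0,b\}$. Steer a process from $x'$ onto the $b_1$-diffusion from $x$ in time $1$. Its drift differs from $b_2(X')$ by at most $4L$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$P_1^{b_1}(x,A)^2\le e^{8L^2}P_1^{b_2}(x',A).$$
Since $m$ is invariant for the zero drift,
$$P_1(x,A)^2\le e^{8L^2}\big(m(A)\wedge\pi(A)\big),\qquad m(A)^2\le e^{8L^2}\pi(A).$$
Both $m(\ell>a)$ and $\pi(\ell<-a)$ are at most $e^{-a}$. Hence $P_1(x,|\ell|>a)\le2e^{4L^2-a/2}$.

3) Give $X'$ the drift $b(X'_t)+(X_t-X'_t)/(T-t)$. By monotonicity the bound on $|X_t-X'_t|$ still holds. Apply (2.2). $\square$

Let $\mathcal R$ denote time reversal of paths on $[0,T]$. The next identity is the fluctuation symmetry of Crooks (1999) and Lebowitz and Spohn (1999). We check that reflection adds no term to it.

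**Lemma 2.4.** *For every nonnegative path functional $\Phi$, $\ \mathbb E_m[\Phi\circ\mathcal R]=\mathbb E_m[e^{-Q_T}\Phi]$.*

*Proof.* Let $\mathbb P^0_m$ be the stationary law for the zero drift. This process is the symmetric diffusion associated with the Neumann Dirichlet form (Bass and Hsu (1990)), so $\mathbb P^0_m$ is invariant under $\mathcal R$. Write $X_t-X_0=N_t+K_t$, with $N$ a martingale. The Lyons–Zheng decomposition (Fukushima, Oshima and Takeda (2011), Theorem 5.7.1) states that
$$X_t-X_0=\tfrac12N_t+\tfrac12(N_{T-t}-N_T)\circ\mathcal R.$$
Equivalently, $K_t\circ\mathcal R=K_T-K_{T-t}$. Thus $\int_0^Tb(X)\cdot dK$ is invariant under $\mathcal R$. On the other hand $Q_T$, a limit of trapezoidal sums, changes sign. Girsanov's density is
$$\mathcal Z=\frac{d\mathbb P_m}{d\mathbb P^0_m}=\exp\Big(\frac12Q_T-\frac12\int_0^Tb\cdot dK-\int_0^T\big(\tfrac12\operatorname{div}b+\tfrac14|b|^2\big)dt\Big).$$
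Therefore $\mathcal Z\circ\mathcal R=e^{-Q_T}\mathcal Z$, which gives the identity. $\square$

We now define the scheme. Let $\Pi$ be the projection on $D$. Given $X^h_k$, put
$$\xi_k=hb(X^h_k)+\sqrt2\,(W_{(k+1)h}-W_{kh}),\qquad Y_k=X_k^h+\xi_k,\qquad z_k=\Pi Y_k .$$
The next point $X^h_{k+1}$ is the symmetric point $2z_k-Y_k$ if this lies in $D$, and $z_k$ otherwise. Apart from the latter convention, this is the scheme of Bossy, Gobet and Talay (2004).

For a path $x$, let $Q^\Delta(x)$ be the sum of $\frac12(b(x_s)+b(x_t))\cdot(x_t-x_s)$ over the cells $[s,t]$ of a coarser grid of mesh $\Delta$. A run of length $T$ returns its endpoint $\hat X_T$ and its heat $\hat Q_T=Q^\Delta(X^h)$.

The next result has the same tolerance $\delta$ at both ends. This allows runs to be concatenated.

**Proposition 2.5.** *Let $0<\eta<1$ and $T_*\ge1$. There is $\delta\in(0,\eta)$, depending only on $d,L,T_*,\eta$, with the following property. For each $T\in[1,T_*]$ there are grids with at most $(\Lambda T_*/\eta)^C$ steps such that, whenever $|x-\hat x|\le\delta$, the diffusion from $x$ and the scheme from $\hat x$ can be coupled with*
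$$\mathbb P\big(|X_T-\hat X_T|\le\delta,\ |Q_T-\hat Q_T|\le\eta\big)\ge1-\eta .$$

*Proof.* Write $\Gamma$ for quantities of the form $(\Lambda T_*)^C$. Consider a reflected process with drift bounded by $L$. Itô's formula for $|X_r-X_s|^2$, (2.1) and Doob's inequality give
$$\mathbb E\sup_{s\le r\le s+\Delta}|X_r-X_s|^4\le\Lambda\Delta^2\qquad(\Delta\le1).$$
So its largest oscillation $\omega_\Delta$ over a cell satisfies $\mathbb E\omega_\Delta^4\le\Gamma\Delta$.

*The quadrature.* On a cell $[s,t]$, let $A$ be the symmetric part of $\nabla b(X_s)$. By the formulas of Taylor and Itô, the trapezoidal term equals
$$\int_s^t\big(b(X_s)+A(X_r-X_s)\big)\cdot dX_r+(t-s)\operatorname{div}b(X_s)+O(L|X_t-X_s|^3).$$
The two integrands differ from $b(X_r)$ and $\operatorname{div}b(X_r)$ by at most $\Lambda\omega_\Delta$. With the bound on $|K|_T$ in Lemma 2.3, we get $\mathbb E|Q^\Delta(X)-Q_T|\le\Gamma\Delta^{1/4}$.

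*A continuous process close to the scheme.* Let $\check X$ be reflected, started from $\hat x$, with noise $W$ and drift $b(X^h_k)$ on $[kh,(k+1)h)$. Let $\check K$ be its reflection term. Put
$$J_k=X^h_{k+1}-Y_k,\qquad e_k=\check X_{kh}-X^h_k .$$
Let $\omega$ be the maximum of all the $|\xi_k|$ and of the oscillations of $\check X$ over one step. Then $\mathbb E\omega\le\Gamma h^{1/4}$.

We argue as in Tanaka (1979). If $\check x_k$ and $\bar x_k$ are the midpoints of the $k$-th steps of $\check X$ and $X^h$, then
$$|e_{k+1}|^2-|e_k|^2=2\big\langle\check x_k-\bar x_k,\ \check K_{(k+1)h}-\check K_{kh}-J_k\big\rangle .$$
Both midpoints lie in $D$. During the step, $\check X$ stays within $\omega$ of $\check x_k$. The vector $J_k$ is zero or an inward normal at $z_k$, and $|\bar x_k-z_k|\le\omega$. Convexity therefore gives
$$\max_k|e_k|^2\le2\omega\Big(|\check K|_T+\sum_k|J_k|\Big).$$
In both cases of the scheme,
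$$|X^h_{k+1}|^2\le|Y_k|^2+2\langle z_k,J_k\rangle\le|Y_k|^2-2|J_k|/L .$$
Also $\mathbb E|Y_k|^2\le\mathbb E|X_k^h|^2+\Lambda h$. Hence $\mathbb E\sum|J_k|\le\Gamma$. By Cauchy–Schwarz, the variable $\zeta=\sup_{t\le T}|\check X_t-X^h_{\lfloor t/h\rfloor}|$ satisfies $\mathbb E\zeta\le\Gamma h^{1/8}$.

*The coupling.* Steer a process $\tilde X$ from $x$ onto $\check X$ in time $1$. Then $|\tilde X-\check X|\le\delta$ and $\tilde X_T=\check X_T$. The drift of $\tilde X$ differs from $b(\tilde X)$ by at most $L(\zeta+\delta)+\delta$, and $\zeta\le2L$. By (2.2), we may take $X=\tilde X$ outside an event of probability $\Gamma(\delta+h^{1/16})$.

If $X=\tilde X$ and $\zeta\le\delta$, then $|X_T-\hat X_T|\le\delta$ and $|Q^\Delta(X)-\hat Q_T|\le\Gamma\delta/\Delta$. Choose $\Delta$, then $\delta$, then $h$ comparable to suitable powers of $\eta/\Gamma$, and apply Markov's inequality. $\square$

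## 3. Long time behaviour out of equilibrium.

In this section $(b,\tau)$ is $S$-admissible and $P=P_\tau$. By (1.4), $P$ contracts oscillations of functions, and total variation distances, by a factor $1/2$.

### 3.1. Entropy production along a path.

Put $\Sigma_T=Q_T+\ell(X_0)-\ell(X_T)$. This functional changes sign under $\mathcal R$, and $\mathbb E_\pi\Sigma_T=\sigma T$. Lemma 2.4, applied to $\rho(X_T)\Phi$, becomes

$$\mathbb E_\pi[\Phi\circ\mathcal R]=\mathbb E_\pi[e^{-\Sigma_T}\Phi].\tag{3.1}$$

Taking for $\Phi$ a function of $X_0$ shows that $\mathbb E_xe^{-\Sigma_T}=1$ for almost every $x$. The function $z+e^{-z}-1$ is nonnegative, and exceeds $a-1$ when $z>a$. Hence $\mathbb E_x\Sigma_T\ge0$ almost everywhere. Moreover, if $\nu$ has a bounded density with respect to $\pi$,

$$\mathbb P_\nu(\Sigma_T>a)\le\frac{\mathbb E_\nu\Sigma_T}{a-1}\qquad(a>1).\tag{3.2}$$

If $\partial D$ and $b$ are smooth, then $p_{inv}$ is smooth and positive (Cattiaux (1992)). The field $j=b-\nabla\ell$ is tangent to $\partial D$ and $\operatorname{div}(p_{inv}j)=0$, so $j$ is orthogonal to gradients in $L^2(\pi)$. Since $\Sigma_T=\int_0^T j\circ dX$, we recover in this case the classical formula

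$$\sigma=\int(j\cdot b+\operatorname{div}j)\,d\pi=\int|j|^2d\pi=\min_\Psi\int|b-\nabla\Psi|^2d\pi .\tag{3.3}$$

### 3.2. The density in terms of the mean heat.

For $0\le s\le\tau$ we have $\mathbb E_xQ_{k\tau+s}-\mathbb E_xQ_{k\tau}=P^k(\mathbb E_\cdot Q_s)(x)$. This function has oscillation at most $\Lambda2^{-k}$. So $\varphi$ exists, and

$$\big|\varphi(x)-(\mathbb E_0Q_t-\mathbb E_xQ_t)\big|\le\Lambda2^{-t/\tau},\qquad \varphi-P^k\varphi=k\sigma\tau-\mathbb E_\cdot Q_{k\tau}.\tag{3.4}$$

We shall see that $\ell-\varphi$ solves a Poisson equation whose source is controlled only in $L^1(\pi)$. The next lemma handles such a source without any loss depending on $d$ or $L$. Its proof uses the filling scheme of Chacon and Ornstein (1960).

**Lemma 3.5.** *Let $\kappa\ge0$ be $\pi$-integrable and $H_n=\sum_{k<n}P^k\kappa$. For each $a>0$ there is a set $E$ with $\pi(E)\ge1-\pi(\kappa)/a$ such that*
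$$H_n(x)\le H_n(x')+2a\qquad\text{for all }n\ge1,\ x\in E,\ x'\in D .$$

*Proof.* Start from $f_0=\kappa$ and $U_{-1}=0$, and define
$$u_k=f_k\wedge(a-U_{k-1}),\qquad U_k=U_{k-1}+u_k,\qquad r_k=f_k-u_k,\qquad f_{k+1}=Pr_k .$$
These functions are nonnegative, and $U_k\le a$. Since $\pi(f_{k+1})=\pi(f_k)-\pi(u_k)$, we have $\pi(U_\infty)\le\pi(\kappa)$. Thus $E=\{U_\infty<a\}$ has the required measure. If $r_k(x)>0$ then $U_k(x)=a$, so every $r_k$ vanishes on $E$.

By induction, $P^k\kappa=r_k+\sum_{i\le k}P^{k-i}u_i$. Therefore
$$H_n=\sum_{k<n}r_k+\sum_{j<n}P^jU_{n-1-j}.$$
The first sum is nonnegative and vanishes on $E$. The second has oscillation at most $\sum_j2^{-j}a\le2a$. $\square$

*Proof of Theorem 1.9.* Put
$$\kappa_k(x)=\mathbb E_x\Sigma_{k\tau}=\mathbb E_xQ_{k\tau}+\ell(x)-P^k\ell(x).$$
Then $\kappa_n=\sum_{k<n}P^k\kappa_1$ and $\pi(\kappa_1)=\sigma\tau$. Also $\kappa_1\ge0$ almost everywhere. By Lemma 2.3, replacing $\kappa_1$ by its positive part changes these sums only on a null set.

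Since $P\ell$ is bounded, $P^n\ell\to\pi(\ell)$ uniformly. After subtraction of constants, $\kappa_n$ thus converges to $\ell-\varphi$. Lemma 3.5 gives
$$(\ell-\varphi)(x)\le(\ell-\varphi)(x')+2a\qquad\text{for almost all }x\in E,\ x'\in D .$$
Taking $a>\sigma\tau$ shows that $\ell-\varphi$ has a finite essential infimum. Define $\theta=\ell-\varphi-\operatorname{ess\,inf}(\ell-\varphi)$. Then $\pi(\theta>2a)\le\sigma\tau/a$ for every $a>0$. $\square$

The second identity in (3.4) also gives

$$\kappa_k=k\sigma\tau+\theta-P^k\theta\le kS+\theta .\tag{3.6}$$

### 3.3. A reversible chain attached to the diffusion.

We next cut $e^\varphi$ off so as to obtain a law that can be sampled accurately. The cutoff is defined from the heat alone. Let $[z]=\min(1,\max(0,z))$, and put
$$R=\varphi(X_{7\tau})-\varphi(X_0)-Q_{7\tau},\qquad R_0=2+2\cdot10^4S,$$
$$g(x)=\big[\,2-20\,\mathbb E_x\big([-R_0-R]\big)\big],\qquad Z=\int ge^\varphi\,dm,\qquad\mu=Z^{-1}ge^\varphi\,m .$$

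Under $\mathbb P_\pi$ we have $R=\theta(X_0)-\theta(X_{7\tau})-\Sigma_{7\tau}$. By (3.2) and Theorem 1.9,
$$\mathbb P_\pi(R<-R_0)\le\mathbb P_\pi(\Sigma_{7\tau}>R_0/2)+\pi(\theta>R_0/2)\le10^{-3}.$$
Markov's inequality and the bound $\pi(\theta>8S)\le1/4$ now give

$$\pi(g<1)\le0.02,\qquad\frac{d\mu}{d\pi}=\frac{ge^{-\theta}}\gamma,\qquad\tfrac12e^{-8S}\le\gamma:=\pi(ge^{-\theta})\le1 .\tag{3.7}$$

**Proposition 3.8.** *For $0<\eta<1$, one can generate a point whose law is within $\eta$ of $\mu$ in total variation from $Ce^{CS}\log(2/\eta)$ paths of length $7\tau$ and values of $\varphi$ and $g$.*

*Proof.* We use a Metropolis rule with a whole path as proposal, as in Nilmeier et al. (2011). From $x$, run the diffusion for time $7\tau$. Move to its endpoint with probability $g(X_{7\tau})(1\wedge e^R)$, and otherwise stay at $x$.

When the chain starts from $\mu$, accepted paths have density
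$$\Phi=Z^{-1}g(X_0)g(X_{7\tau})\min\big(e^{\varphi(X_0)},e^{\varphi(X_{7\tau})-Q_{7\tau}}\big)$$
with respect to $\mathbb P_m$. Since $e^{-Q_{7\tau}}\Phi\circ\mathcal R=\Phi$, Lemma 2.4 shows that the chain is reversible for $\mu$.

The chain never leaves $\{g>0\}$. For $x$ in this set,
$$\mathbb P_x(R\le-R_0-1)\le0.1,\qquad\mathbb P_x\big(g(X_{7\tau})<1\big)\le0.02+2^{-7}\le0.03 .$$
So its transition kernel dominates $e^{-R_0-1}\nu_x$, for a measure $\nu_x\le P^7(x,\cdot)$ of mass at least $0.87$. For any two such points, $\nu_x\wedge\nu_{x'}$ has mass at least $1-2^{-7}-0.26\ge1/2$. On $\{g>0\}$ the chain therefore contracts total variation by the factor $1-\frac12e^{-R_0-1}$.

To initialize it, run paths from $0$, accepting each endpoint with probability $g(X_{7\tau})$. Each trial succeeds with probability at least $0.97$, so $C\log(2/\eta)$ trials suffice. $\square$

## 4. Estimation of the density using the Euler scheme.

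In Sections 4.1 and 4.2 we suppose that exact paths and exact values of $\varphi$ and $g$ are available. Section 4.3 removes this assumption.

### 4.1. Estimation up to a constant.

Let $X^1,\dots,X^n$ be independent paths of length $T=k\tau$ *started from $y$*, with heats $Q^i_T$. Define

$$\hat r(y)=\frac1n\sum_{i=1}^ng(X^i_T)\exp\big(\varphi(X^i_T)-Q^i_T\big).\tag{4.1}$$

**Proposition 4.2.** *Let $k=\lceil\log_2(2/\varepsilon)\rceil$, $a=1+15kS/\varepsilon$ and $n\ge2\varepsilon^{-2}e^{a+8S}$. Then*
$$\mathbb E\int|\hat r/Z-\rho|\,dm\le4\varepsilon .$$

*Proof.* We first show that $\mathbb E_\mu\Sigma_T=\mu(\kappa_k)\le15kS$. If $S\le1/8$, then (3.7) gives $\mu(\kappa_k)\le\pi(\kappa_k)/\gamma\le2ekS$. If $S>1/8$, note that $\mu(e^\theta)\le1/\gamma$. Jensen's inequality gives $\mu(\theta)\le8S+\log2\le14S$, and (3.6) proves the claim. By (3.2), it follows that $\mathbb P_\mu(\Sigma_T>a)\le\varepsilon$.

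Let $w=d\mu/d\pi$. The ratio $\hat r(y)/(Z\rho(y))$ is an empirical mean, under $\mathbb P_y$, of
$$V=e^{-\Sigma_T}w(X_T).$$
By (3.1), $\mathbb E_\pi[f(X_0)V]=\mathbb E_\mu f(X_T)$ for every $f\ge0$. So $y\mapsto\mathbb E_yV$ is the density of $\mu P_T$ with respect to $\pi$, and
$$\int|\mathbb E_yV-1|\,\pi(dy)\le2^{1-k}\le\varepsilon .$$

For the fluctuations we truncate, following Chatterjee and Diaconis (2018). Put $B=e^a/\gamma$. Since $V\circ\mathcal R=e^{\Sigma_T}w(X_0)$ and $w\le1/\gamma$, (3.1) gives
$$\mathbb E_\pi[V\mathbf 1_{V>B}]=\mathbb P_\mu(V\circ\mathcal R>B)\le\mathbb P_\mu(\Sigma_T>a)\le\varepsilon .$$
The part $V\mathbf 1_{V>B}$ thus contributes at most $2\varepsilon$ to the integrated mean deviation. The remaining part has variance at most $B\,\mathbb E_yV$, and contributes at most $\sqrt{B/n}\le\varepsilon$. $\square$

### 4.2. Estimation of the constant.

Applying Proposition 4.2 at each stage of an annealing schedule would require polynomially small $\varepsilon$, and hence an exponential cost. We anneal the measures $\mu$ instead.

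**Proposition 4.3.** *Given an $S$-admissible path to $b$, one can estimate $Z$ with relative error at most $\varepsilon$, with probability at least $1-\varepsilon$, from $(\Lambda/\varepsilon)^Ce^{CS}$ paths and values of the functions $\varphi_\lambda,g_\lambda$.*

*Proof.* We compare two parameters $\lambda,\lambda'$, using primes for the second. By (1.4) and (2.2),
$$\|\pi-\pi'\|_{TV}\le\tfrac12\|\pi-\pi'\|_{TV}+\sup_x\|P_\tau(x,\cdot)-P'_\tau(x,\cdot)\|_{TV},$$
so that $\|\pi-\pi'\|_{TV}\le\Lambda|\lambda-\lambda'|$.

Choose $t\le\Lambda$ for which the error in (3.4) is at most $1/4$ for every $\lambda$. Lemma 2.3, (2.2) and Cauchy–Schwarz give
$$|\mathbb E_xQ_t-\mathbb E'_xQ'_t|\le\mathbb E_x|Q_t-Q_t'|+|\mathbb E_xQ'_t-\mathbb E'_xQ'_t|\le\Lambda|\lambda-\lambda'|^{1/2}.$$
Hence $[0,1]$ can be divided into $I\le\Lambda$ equal parts so that neighbouring parameters satisfy $\|\varphi-\varphi'\|_\infty\le1$ and $\|\pi-\pi'\|_{TV}\le0.1$.

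For neighbours we use an identity of the type of Bennett (1976):
$$\frac{Z'}Z=\frac{\mu(g'e^{\varphi'-\varphi})}{\mu'(g)} .$$
By (3.7),
$$\mu(g')\ge e^{-8S}\,\pi(g=g'=1,\ \theta\le8S)\ge e^{-8S}(0.75-0.02-0.12),$$
and the same bound holds for $\mu'(g)$. The numerator and denominator are therefore means of $[0,e]$-valued variables, and both are at least $\frac12e^{-8S-1}$.

By Chebyshev's inequality, $Ce^{16S}(I/\varepsilon)^3$ independent samples determine each of them with relative error $\varepsilon/(10I)$, except with probability $\varepsilon/(10I)$. Proposition 3.8 supplies all these samples, with total variation errors adding up to at most $\varepsilon/2$. Finally, at $\lambda=0$ we have $\varphi=0$, $g=1$ and $Z=1$. Multiplying the $I$ ratios gives the result. $\square$

### 4.3. Proof of Theorem 1.7.

Recall that $\rho=|D|\,p_{inv}$. Propositions 4.2 and 4.3 give ideal algorithms for the two parts, with error $C\varepsilon$. They use at most
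$$N_0=(\Lambda/\varepsilon)^C\exp\big(CS\varepsilon^{-1}\log(1/\varepsilon)\big)$$
paths and function values. Let $\eta=N_0^{-C'}$, with $C'$ a sufficiently large absolute constant.

First replace the function values by empirical means. By (3.4) and Lemma 2.3, $\varphi(x)$ is approximated by the difference of two empirical means of $Q_t$, for paths from $0$ and from $x$, with $t\le CL\log(\Lambda/\eta)$. With $(\Lambda/\eta)^C$ paths, the error is at most $\eta$ except with probability $\eta^4$. To approximate $g(x)$, use $\lceil\eta^{-3}\rceil$ paths from $x$, and approximate $\varphi$ at their ends as above. The error is at most $C\eta$ except with probability $C\eta$. The total number of paths is now $N_1\le N_0^C$.

Next replace every path by a run of the scheme, using Proposition 2.5 with tolerance $\eta/N_1$. Each path starts at $0$, at $y$, or at the endpoint of an earlier path. The couplings can therefore be constructed one after another. Except with probability $\eta$, all heats change by at most $\eta$. The computed values of $\varphi$ and $g$ then change by at most $C\eta$.

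The acceptance probabilities are Lipschitz functions of these values and of the heats, with absolute constants. Use the same uniform variables for acceptance in the ideal and the implemented algorithms. Then, except with probability $CN_0\eta$, all approximations hold and all decisions agree.

On this event the empirical means in Proposition 4.3 change by at most $C\eta$, which is negligible compared with $\varepsilon e^{-8S}/I$. The estimator (4.1) changes by at most
$$\frac{C\eta}n\sum_i\exp\big(\varphi(X_T^i)-Q^i_T\big).$$
By Lemma 2.4, the expectation of this quantity, integrated against $m(dy)/Z$, is
$$C\eta\,m(e^\varphi)/Z=C\eta\,\pi(e^{-\theta})/\gamma\le C\eta e^{8S}.$$
Exceptional events contribute at most their probability to (1.6). So the implemented algorithms have error $C\varepsilon$ and use $N_0^C$ steps. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. $\square$

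The hypotheses can be checked directly for dissipative drifts.

**Corollary 4.4.** *Let $\partial D$ and $b$ be smooth and satisfy (1.1) and (1.2). Suppose that, for known $\alpha\in(0,1]$ and $\delta>0$,*
$$\langle b(x)-b(x'),x-x'\rangle\le-\alpha|x-x'|^2,\qquad\inf_\Psi\|b-\nabla\Psi\|_\infty\le\delta .$$
*If $|D|$ is known, then $p_{inv}$ can be estimated with $\operatorname{err}\le\varepsilon$ in $(dL)^{C(\varepsilon)(1+\delta^2/\alpha)}$ steps.*

*Proof.* Take $b_\lambda=\lambda b$. By (3.3), $\sigma_\lambda\le\lambda^2\delta^2$. Synchronous coupling contracts distances at rate $\lambda\alpha$. By part 3) of Lemma 2.3, we may take
$$\tau_\lambda=\min\big\{2L^2,\ 1+(\lambda\alpha)^{-1}\log(2L)\big\}.$$
Apply Theorem 1.7 with $S=2\delta^2\alpha^{-1}\log(2L)$ and with $2L^2$ in place of $L$. $\square$

## 5. The lower bound.

We construct a diffusion with two fast registers $u,v$, controlled by a slow Brownian clock $s$. When the clock is high, $u$ selects a random word $c$ and $v$ records $f(c)$, for an unknown map $f$. When the clock is low, $u$ forgets $c$ while $v$ keeps its value. The invariant density then reveals the number of preimages of $f(c)$, which is hard to learn from queries.

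The device resembles the Brownian computers discussed by Bennett (1982). The last step is a standard collision argument, as in Batu et al. (2005). Hidden codes are used for a different query lower bound by Xun and Price (2026).

Notation in this section is local. We fix $\eta=10^{-3}$ and let $n$ be a large integer with $2n+1\le d$. Constants $C,c_0$ are absolute, and all estimates are uniform in $d$ and $f$.

### 5.1. The family of drifts.

By the Gilbert–Varshamov bound for linear codes, $\{\pm1\}^n$ has a subgroup $\mathcal C_0$ with $N=2^{\lfloor n/8\rfloor}$ elements, any two of which differ in at least $n/4$ coordinates. Put $\mathcal C=100\,\mathcal C_0$ and $a=100\sqrt n$. The words $c\in\mathcal C$ have norm $a$, and their mutual distances are at least $a$.

The *core* of $c$ is the closed ball of radius $a/4$ around $c$. Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ beyond $1/3$. Put $\psi_c(u)=\psi(|u-c|/a)$. For a map $f:\mathcal C\to\mathcal C$, define
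$$M(u)=\log\sum_ce^{c\cdot u},\qquad F(u)=\sum_c\psi_c(u)f(c),\qquad G(v)=\sum_c\psi_c(v)\,c\cdot v .$$
On the core of $c$ we have $F=f(c)$ and $\nabla G=c$. Everywhere, $|\nabla M|\le a$, $|F|\le a$, $|\nabla G|\le Ca$ and $|G|\le 2a^2$.

The domain is
$$D=\{(s,u,v,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n-1}:\ |s|,|u|,|v|\le n,\ |w|\le1\}.$$
Normal reflection acts separately on its four factors. Let $\beta$ and $\chi$ be fixed smooth $[0,1]$-valued functions of $s/n$ such that

- $\beta=0$ for $s\le(1-2\eta)n$, and $\beta=1$ for $s\ge(1-\eta)n$;
- $\chi=0$ for $s\le(1-2\eta^2)n$, and $\chi=1$ for $s\ge(1-\eta^2)n$.

The drift is $(0,-\nabla_uU,-\nabla_vV,0)$, where
$$U=\tfrac12\lambda_0|u|^2-\lambda_1\beta(s)M(u),$$
$$V=\tfrac12\lambda_0|v|^2-\lambda_2\chi(s)F(u)\cdot v-\lambda_3(1-\chi(s))G(v).$$
The path raises $\lambda_0,\lambda_1,\lambda_2,\lambda_3$ linearly from $0$ to $1$, one after another. Our family consists of these paths, for all maps $f$.

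Conditions (1.1) and (1.2), and the Lipschitz condition in $\lambda$, hold with $L=n^C$. The functions $\psi_c$ have disjoint supports, so *one value of $f$ suffices to answer any query*.

### 5.2. Mixing and entropy production.

**Lemma 5.1.** *Condition (1.4) holds along the whole path with $\tau=Cn^2$.*

*Proof.* The diameter of $D$ is at most $4n$. If $\lambda_1=0$, the claim follows from part 3) of Lemma 2.3. So assume $\lambda_0=1$, and consider two copies of the process.

By the same lemma, their components $(s,w)$ can be made to agree from time $Cn^2$ on, with probability $0.9$. By Brownian scaling, with probability $0.9$ a further period of length $Cn^2$ contains an interval of length $n$ on which $\beta=0$, followed by one on which $\chi=1$.

Given the clock, $u$ is a Markov process with drift $-u$ on the first interval. Couple synchronously for time $n-1$, then apply part 3) of Lemma 2.3 for time $1$. The two components $u$ then agree with probability $1-o(1)$.

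Given $s$ and $u$, the component $v$ has drift $-v+\lambda_2F(u_t)$ on the second interval, and the same argument applies. The coupling fails with probability at most $0.2+o(1)$. $\square$

From now on assume $\lambda_0=1$. Start the process with $u=v=0$ and with $(s,w)$ uniform, and run it until $T=n^3$. By Lemma 5.1, its law at time $T$ is within $2^{-c_0n}$ of $\pi$.

Let $\bar u,\bar v$ be the unreflected Ornstein–Uhlenbeck processes with drifts $-\bar u,-\bar v$, started from $0$ and driven by the noises of $u,v$. Put
$$\xi_t=\sqrt2\int_0^te^{-(t-r)}\nabla M(u_r)\cdot dW^u_r .$$
Let $\Omega_0$ be the event that, throughout $[0,T]$,

- $|\bar u|,|\bar v|\le2\sqrt n$ and $|\xi|\le n$;
- the clock moves by at most $n^{3/4}$ in every time interval of length $3n$.

The martingale $e^t\xi_t$ has bracket at most $a^2e^{2t}$. Gaussian tail bounds, the exponential martingale inequality and a union bound over time intervals give $\mathbb P(\Omega_0^c)\le e^{-c_0\sqrt n}$.

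On $\Omega_0$, variation of constants gives $|u-\bar u|\le a$ and $|v-\bar v|\le Ca$. Hence

$$|u|\le a+2\sqrt n,\qquad|v|\le C\sqrt n\qquad\text{on }[0,T],\tag{5.2}$$

and neither register is reflected.

**Lemma 5.3.** *Let $\lambda_1=1$. On $\Omega_0$, if $\beta=1$ throughout $[t-n,t]\subset[0,T]$, then $u_t$ lies in the interior of a core.*

*Proof.* We have $\Delta M+|\nabla M|^2=a^2$ and $u\cdot\nabla M\le\max_cc\cdot u\le M$. While $\beta=1$, Itô's formula therefore gives
$$dM(u_t)\ge(a^2-M(u_t))\,dt+\sqrt2\,\nabla M(u_t)\cdot dW^u_t .$$
By (5.2), $|M|\le Cn$ along the path. Integrating over $[t-n,t]$ gives $M(u_t)\ge a^2-2n$. Since $\log N\le n$, some word satisfies $c\cdot u_t\ge a^2-3n$. Then
$$|u_t-c|^2\le(a+2\sqrt n)^2-a^2+6n=410\,n<a^2/16 .\qquad\square$$

**Lemma 5.4.** *Along the whole path, $\sigma\le C/n$.*

*Proof.* If $\lambda_1=0$, the drift is a gradient and $\sigma=0$. In general, the chain rule gives
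$$dQ=-d(U+V)+\partial_s(U+V)\circ ds+\nabla_uV\circ du .$$
The function $\partial_s(U+V)$ vanishes at $s=\pm n$, and $\nabla_uV$ vanishes at $|u|=n$. So the last two integrals contain no reflection term. Taking stationary expectations,
$$\sigma=\pi\big(\partial_s^2(U+V)\big)+\pi\big(\Delta_uV-\nabla_uU\cdot\nabla_uV\big).$$
Both integrands are bounded by $n^C$. Up to an error $o(1/n)$, we may thus evaluate them at time $T$ on $\Omega_0$.

There the first is at most $Cn^{-2}\cdot n$, by (5.2). The second vanishes unless $\lambda_2\chi(s_T)\ne0$. In that case $\lambda_1=1$ and $\beta=1$ on $[T-n,T]$. By Lemma 5.3, $F$ is constant near $u_T$, so the second integrand vanishes again. $\square$

All the paths are therefore $C_1n$-admissible, for an absolute constant $C_1\ge3$.

### 5.3. The invariant law.

Now let all the $\lambda_i$ equal $1$, and write $\pi_f$ for the invariant law. Let $\bar\pi_f$ be the law of
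$$(s,\ g_1,\ f(c)+g_2,\ w).$$
Here $s$, $w$ and $c\in\mathcal C$ are uniform, and $g_1,g_2$ are standard Gaussian vectors conditioned to have norm at most $2\sqrt n$. All five variables are independent.

**Lemma 5.5.** *For large $n$, $\ \|\pi_f-\bar\pi_f\|_{TV}\le7\eta$.*

*Proof.* Put $t_0=T-n$. Read backwards from $t_0$, the clock is a stationary reflected Brownian motion. Let $A$ be the event that

- $s_{t_0}\le(1-3\eta)n$;
- going backwards, the clock first reaches $(1-2\eta^2)n$ at a time $t_2$, and then reaches $n$ at a time $t_1\ge3n$ before reaching $(1-\eta/2)n$.

The first condition fails with probability $3\eta/2$. By the gambler's ruin formula, the two levels are reached in the wrong order with probability $4\eta$. The constraint $t_1\ge 3n$ fails with probability $o(1)$. Thus $\mathbb P(A)\ge1-6\eta$.

Work on $A\cap\Omega_0$. We have $\beta=1$ on $[t_1-3n,t_2]$. By Lemma 5.3 and continuity, $u$ stays in the core of a single word $c$ during $[t_1-2n,t_2]$. Also, $\chi=1$ on $[t_1-2n,t_1]$ and $\chi=0$ on $[t_2,T]$.

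Whenever the drift of $v$ equals $-v+f(c)$, the difference $z=v-f(c)-\bar v$ satisfies $\dot z=-z$. This holds on $[t_1-2n,t_1]$, so $|z_{t_1}|\le1$. After $t_1$ it holds as long as $v$ is in the core of $f(c)$, since then
$$\chi F(u)+(1-\chi)\nabla G(v)=f(c).$$
During that period $|v-f(c)|\le2\sqrt n+1<a/4$. So $v$ stays in this core until $T$. In particular, on $[t_0,T]$ the registers have drifts $-u$ and $-v+f(c)$.

Extend the definition of $c$ as follows. If $A$ holds and $u_{t_1}$ is in a core, let $c$ be its centre. Otherwise draw $c$ uniformly and independently. Given the clock, the law of the path of $u$ is invariant under the sign changes in $\mathcal C_0$, which act transitively on $\mathcal C$. Hence $c$ is uniform and independent of the paths of $s$ and $w$.

Let $u',v'$ start from $u_{t_0},v_{t_0}$ at time $t_0$, without reflection, with drifts $-u'$ and $-v'+f(c)$ and with the same noises. They agree with $u,v$ on $A\cap\Omega_0$. Condition on the past at $t_0$, on $c$, and on the paths of $s$ and $w$. Then $(u'_T,v'_T)$ is Gaussian, with covariance $(1-e^{-2n})\mathrm{Id}$ and mean within $Cne^{-n}$ of $(0,f(c))$.

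The law of $(s_T,u_T',v'_T,w_T)$ is therefore within $o(1)$ of $\bar\pi_f$. It is also within $6\eta+o(1)$ of $\pi_f$. $\square$

### 5.4. Proof of Theorem 1.8.

Take $n=\lfloor S/C_1\rfloor$, so that the paths are $S$-admissible and $2n+1\le d$. Put $H=e^{c_1S}$, where $c_1>0$ is a small absolute constant. Suppose that an algorithm makes at most $H$ queries and that, for every $f$, it approximates $Z_f\,p_f(Y)$ within a factor $H$ with probability at least $3/4$. Here $p_f$ is the density of $\pi_f$ and $Z_f>0$ is arbitrary.

*Reduction to counting preimages.* The density of $\bar\pi_f$ has the form
$$\bar p_f(y)=|f^{-1}(c(y))|\,\Gamma(y),$$
where $c(y)$ is the word nearest to the component $v$ of $y$, and $\Gamma$ is a known function independent of $f$. By Lemma 5.5,
$$\bar\pi_f(p_f<\bar p_f/2)\le14\eta,\qquad\bar\pi_f(p_f>2\bar p_f)\le7\eta .$$

Draw $c$ uniformly, query $f(c)$, form $Y\sim\bar\pi_f$ and run the algorithm. With probability at least $3/4-28\eta=0.722$, the number $\hat r(Y)/\Gamma(Y)$ approximates $Z_f|f^{-1}(f(c))|$ within a factor $2H$.

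Do this twice independently, with words $c$ and $c'$. With at most $q=2H+2$ queries to $f$, we approximate

$$\frac{|f^{-1}(f(c))|}{|f^{-1}(f(c'))|}\tag{5.6}$$

within a factor $4H^2$. The probability of success is at least $0.722^2>0.52$, for every $f$.

*A random map.* Let $B=2^{\lfloor n/16\rfloor}\le\sqrt N$. Partition $\mathcal C$ uniformly at random into $N/2$ singletons and $N/(2B)$ blocks of size $B$. Give the parts distinct, uniformly random labels in $\mathcal C$, and let $f$ send each word to the label of its part.

The ratio (5.6) then belongs to $\{1/B,1,B\}$. Choose $c_1$ so small that $4H^2<\sqrt B$ and $q\le N^{1/5}$ for large $n$. By rounding, our procedure finds (5.6) exactly with probability at least $0.52$.

Compare it with a fictitious run in which each new query receives a uniformly random unused label. The fictitious run is independent of the partition. The two runs can be coupled to agree until two distinct queried words lie in the same block. This happens with probability at most $q^2B/N=o(1)$.

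In the fictitious run, $(c,c')$ and the answer are independent of the partition. Given any $c\ne c'$, the ratio (5.6) takes its three values with probabilities $1/4$, $1/2$, $1/4$, up to $o(1)$. The true run therefore succeeds with probability at most $1/2+o(1)$. This is a contradiction once $S$ exceeds an absolute constant. $\square$

## 6. Conclusions.

For the diffusions (1.3), the worst-case cost of evaluating the invariant density at typical points, to fixed accuracy, has been bounded above by a polynomial times $e^{CS}$. It has been bounded below by $e^{cS}$ when $C\le S\le d$. The first bound holds up to normalization, and with normalization when an admissible path and the volume are given. When $L$ is polynomial in $d$, high dimension is thus an obstacle only if the entropy produced in one mixing time is large.

Several questions remain. Our constants were not optimized, and we make no claim of practical efficiency. We have not shown that the factor $\varepsilon^{-1}\log(1/\varepsilon)$ in the exponent is necessary, and we give no guarantee at a prescribed point $y$. The drifts of Section 5 are not monotone, so polynomial cost for all well-conditioned dissipative drifts is not excluded. Finally, oblique reflection falls outside Lemma 2.4, and seems to require another measure of irreversibility.
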